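# Causal Mediation in a Survival Setting with a Continuously Evolving Mediator: Efficiency and a Sharp Root-$n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng and van der Laan (2012) derived the efficient influence function of the survival mediation formula in discrete time, with mediator probabilities bounded away from zero. We extend their theorem to arbitrary mediator processes in discrete or continuous time, and replace that bound by a necessary and sufficient condition for pathwise differentiability. We then determine when root-$n$ estimation is possible if the hazards depend on baseline strata and on the current value of a continuously observed mediator. Let $\beta$ measure the smoothness of the hazards, and let $\gamma$ measure how well a mediator path averages out oscillations. The root-$n$ rate is attainable if and only if $\beta+2\gamma\ge1/2$, and our estimator is efficient when the inequality is strict. The classical threshold, with one measurement per subject, is $\beta+\gamma\ge1/2$. For a $d$-dimensional diffusion mediator and time-homogeneous hazards of smoothness $s$, the sharp condition is $s\ge d/2-2$. In particular, efficient estimation needs no smoothness when $d\le3$.

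**Keywords:** Natural direct effects, natural indirect effects, mediation formula, survival, continuous time, efficient influence function, occupation measure, minimax rate.

## 1. INTRODUCTION

A treatment may affect survival through a marker that changes throughout follow-up. Zheng and van der Laan (2012) defined natural direct and indirect effects for this situation by combining the hazard of one treatment arm with the mediator mechanism of the other. Their main result (theorem 2, and theorem 4 with censoring) is the efficient influence function (EIF) of the resulting mediation formula. It concerns finitely many visits and contains a product of mediator density ratios. They left continuous time open. There the product may have no analogue, since diffusions with different volatilities can have mutually singular path laws.

For discrete time, Zheng and van der Laan (2017), Wang et al. (2023) and Díaz, Williams, and Rudolph (2023) added time-varying treatments and confounders. Deng, Gilbert, Fong, and Zhang (2026) and Gui, Ren, Small, and Ertefaie (2026) allow continuous event times, with mediators measured at scheduled visits. Martinussen and Stensrud (2023) and Deng, Wei, Zeng, Song, and Zhou (2026) derive EIFs when the intermediate process consists of competing or multi-state events. Ying (2024) studies identification for general processes. The efficient estimators in this literature rely on sufficiently fast estimation of nuisance functions.

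Sharp conditions for root-$n$ estimation are known in the related missing data problem, where each subject supplies one covariate vector. Let $\beta$ and $\gamma$ be the smoothness of the regression and of the inverse weight, each divided by the dimension. The condition is then $\beta+\gamma\ge1/2$ (Robins et al. (2008, 2009), Liu, Mukherjee, Newey, and Robins (2017)). Without any smoothness, uniformly consistent estimation is impossible (Robins and Ritov (1997)).

We show that a continuously observed mediator leads to a different threshold, $\beta+2\gamma\ge1/2$. The movement of the paths helps twice. It makes the weight smooth, and it lets each subject contribute time at risk to many parts of the state space.

Several ingredients are borrowed. The statistical benefit of observing a whole path goes back to Castellana and Leadbetter (1986), and Mou (2025) exploits ellipticity in policy evaluation. Our averaging condition is modeled on the inequality of Kipnis and Varadhan (1986). Marginal density ratios replace products of ratios in Kallus and Uehara (2020). Our estimator adapts the augmentation of Robins and Rotnitzky (1992), the Gram matrix expansion of Robins et al. (2008) and Liu et al. (2017), and the multiple sample splitting of Newey and Robins (2018). The lower bound uses correlated random signs, as in Robins et al. (2009).

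Section 2 gives the general EIF. Section 3 gives the threshold, its application to diffusions, and the estimator. Section 4 discusses what remains open, and the proofs are in the appendices.

## 2. ARBITRARY MEDIATOR PROCESSES

### 2.1 Data and parameters of interest

Let $W$ be baseline covariates, $A\in\{0,1\}$ a treatment, and $Z$ a càdlàg mediator process on $[0,\tau]$. Both $W$ and $Z_t$ take values in Polish spaces. Predictability refers to the filtration $\mathscr F_t=\sigma(W,Z_s:s<t)$.

Events occur on the time scale of a known finite measure $\nu$ on $(0,\tau]$, such as counting or Lebesgue measure. The hazard of death depends on the past through a known predictable summary $X_t$, which we assume determines $\nu\{t\}$. One may take $X_t$ to be $t$ together with the entire past.

The model $\mathscr M$ generates the data as follows. Draw $W\sim Q_W$ and $A\sim g_A(\cdot\mid W)$. If $A=b$, draw $Z\sim G_b(\cdot\mid W)$. Given these, draw independent failure and censoring times $T,C\in(0,\tau]\cup\{\infty\}$ whose survival functions are the product integrals

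$$S_b(t)=\prod_{(0,t]}\{1-\lambda_b(X_s)\nu(ds)\},\qquad K_b(t)=\prod_{(0,t]}\{1-\kappa_b(s)\nu(ds)\}.$$

Here $\kappa_b$ is predictable. Both hazards are bounded and nonnegative, and their products with $\nu\{t\}$ are at most one. The components are otherwise unrestricted. We observe $n$ independent copies of

$$O=(W,A,\tilde T,\Delta,Y,(Z_s:s<\tilde T)),$$

where $\tilde T=T\wedge C\wedge\tau$, $\Delta=I(T\le C\wedge\tau)$ and $Y=I(T\wedge C>\tau)$.

The path after $\tilde T$ is only a mathematical device. In discrete time, $G_b$ is the product of the mediator transition laws $g_Z$ among subjects at risk.

Write $E_b$ for expectation under $W\sim Q_W$, $Z\sim G_b(\cdot\mid W)$. The *mediation formula* and the natural effects are

$$\Psi_{a,a'}=E_{a'}S_a(\tau),\qquad \Psi_{NDE}=\Psi_{1,0}-\Psi_{0,0},\qquad\Psi_{NIE}=\Psi_{1,1}-\Psi_{1,0}.$$

We study these as statistical parameters. Their causal interpretation requires the absence of unmeasured confounding, as in Zheng and van der Laan (2012).

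### 2.2 Efficient influence function

Put $H_t=S_{a'}(t)K_{a'}(t)$, and let $\phi_t$ be a predictable version of $E_{a'}[S_a(\tau)\mid\mathscr F_t]$. Let $S_a(t,\tau]$ denote the product defining $S_a$, taken over $(t,\tau]$. Define the random measures of deaths and of time at risk,

$$N(u)=I(A=a)\,\Delta\,u(X_{\tilde T}),\qquad\Gamma(u)=I(A=a)\int_{(0,\tilde T]}u(X_t)\nu(dt),$$

and the deterministic measures

$$\rho(u)=E\,\Gamma(u),\qquad\eta(u)=E_{a'}\int u(X_t)S_a(t-)S_a(t,\tau]\,\nu(dt).$$

Finally, let $v(X_t)=\lambda_a(X_t)\{1-\lambda_a(X_t)\nu\{t\}\}$.

**Theorem 1.** *Suppose that $P\in\mathscr M$ satisfies the following conditions.*

*P1. The variables $g_A(a\mid W)$, $g_A(a'\mid W)$ and $H_\tau$ are bounded away from zero.*

*P2. If $\rho(B)=0$, then $E_{a'}\int I(X_t\in B)S_a(t-)\nu(dt)=0$.*

*Then $\Psi_{a,a'}$ is determined by the law of $O$, and $r=d\eta/d\rho$ exists. The parameter is pathwise differentiable at $P$ if and only if $\int r^2v\,d\rho<\infty$. In that case its EIF is*

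$$D^*_{a,a'}=\Gamma(r\lambda_a)-N(r)+\frac{I(A=a')}{g_A(a'\mid W)}\left\{\frac{\phi_{\tilde T}}{H_{\tilde T}}-\phi_0-\int_{(0,\tilde T]}\phi_t\,d(1/H)_t\right\}+\phi_0-\Psi_{a,a'}.\tag{1}$$

*Proof.* See appendix A1. □

The EIFs of the natural effects follow by subtraction.

To recover the discrete-time theorem, let $\nu$ be counting measure on $\{1,\dots,\tau\}$, let $X_t$ be the entire past, and hold $Z$ at its $t$-th measurement on $[t-1,t)$. The braces in (1) telescope to $\sum_{t\le\tilde T}(\phi_t-\phi_{t-1})/H_{t-1}$, and

$$r(X_t)=\frac{E_{a'}\big[S_a(t,\tau]\,\big|\,\mathscr F_t\big]}{g_A(a\mid W)K_a(t-1)}\left.\frac{dG_{a'}}{dG_a}\right|_{\mathscr F_t}.$$

This gives formulas (14) and (27) of Zheng and van der Laan (2012), whose positivity assumptions make $r$ bounded. When $X_t$ is a coarser summary, $r$ can be bounded even if $G_a$ and $G_{a'}$ are mutually singular.

## 3. ESTIMATION IN CONTINUOUS TIME

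### 3.1 The root-$n$ threshold

From now on, $\nu$ is Lebesgue measure, $\tau=1$, $W$ takes finitely many values, and $Z_t\in[0,1]^d$. We take $X_t=(W,V_t)$, with one of the following two choices. For each $h\in\{1,\frac12,\frac14,\dots\}$ we partition the range of $V_t$ into cells.

- *Time-homogeneous hazards.* Here $V_t=Z_{t-}$ and $\bar d=d$. The cells are cubes of side $h$.
- *Time-dependent hazards.* Here $V_t=(t,Z_{t-})$ and $\bar d=d+2$. The cells have length $h^2$ in time and side $h$ in space.

The number of cells, $k=h^{-\bar d}$, is called the *resolution*. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. Let $\bar\Pi_k$ average a function over each cell. Let $\mathscr S_k$ consist of the functions that are polynomials of degree at most $\lfloor\beta\bar d\rfloor$ on each cell, and let $\Pi_k$ be the orthogonal projection onto $\mathscr S_k$.

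For $\beta\ge0$, $\gamma>0$ and a constant $M$, the class $\mathscr M_{\beta,\gamma}$ consists of the laws satisfying the following for all $w$, $b$ and all resolutions $k$.

**S1.** $P(W=w,A=b)\ge1/M$. Given $W=w$, both $\lambda_b$ and $\kappa_b$ are functions of $V_t$, bounded by $M$ and within $Mk^{-\beta}$ of $\mathscr S_k$ in supremum norm.

**S2.** The occupation measure $E_b[\int_0^1I(V_t\in\cdot)\,dt\mid W=w]$ has a density with values in $[1/M,M]$.

**S3.** For all $t\le1$ and all $u\in L^2$ with $\bar\Pi_ku=0$,

$$E_b\Big[\Big(\int_0^tu(V_s)\,ds\Big)^2\,\Big|\,W=w\Big]\le Mk^{-2\gamma}\|u\|^2.$$

Hazards that are Hölder of order $s$ in $z$, and of order $s/2$ in $t$ if they depend on time, satisfy S1 with $\beta=s/\bar d$. The value $\beta=0$ allows all bounded measurable hazards. Conditions S1 and S2 imply P1 and P2 with bounded $r$. Condition S3 implies $\|r-\bar\Pi_kr\|\lesssim k^{-\gamma}$ within each stratum (see (5) below), so $\gamma$ is also a smoothness index for the weight.

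These conditions persist, with a larger $M$, under bounded tilts of $G_b$ and under multiplication of $\lambda_b$ by step functions. They therefore do not lower the efficiency bound.

The minimax risk over a class is $\inf_{\hat\Psi}\sup_PE_P|\hat\Psi-\Psi(P)|$. Constants in $\lesssim$ depend only on the parameters of the class and on fixed tuning constants.

**Theorem 2.** *Let $\beta\ge0$ and $0<\gamma<1/2$. Let $\Psi$ be $\Psi_{1,0}$, $\Psi_{NDE}$ or $\Psi_{NIE}$, with EIF $D^*$, and put*

$$\varrho_n=n^{-1/2}+n^{-2(\beta+\gamma)/(1+2\beta)}.$$

*(i) If $\beta+2\gamma>1/2$, there is an estimator with risk $O(n^{-1/2})$ uniformly over $\mathscr M_{\beta,\gamma}$ that satisfies, at every $P$ in the class,*

$$\hat\Psi-\Psi(P)=\frac1n\sum_{i=1}^nD^*(P)(O_i)+o_P(n^{-1/2}).$$

*It is therefore regular and efficient.*

*(ii) If $\beta=0$ or $\beta+4\gamma(1-\gamma)>1/2$, the minimax risk over $\mathscr M_{\beta,\gamma}$ is $\lesssim\varrho_n$.*

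*(iii) If $V_t=Z_{t-}$ and $M$ is large enough, the minimax risk over $\mathscr M_{\beta,\gamma}$ is $\gtrsim\varrho_n$, for all $\beta$ and $\gamma$.*

*Proof.* See appendix A2 for (i) and (ii), and appendix A4 for (iii). □

Since $4\gamma(1-\gamma)>2\gamma$, part (ii) covers the line $\beta+2\gamma=1/2$ and a region below it. Thus, in the setting of (iii), **the root-$n$ rate is attainable if and only if $\beta+2\gamma\ge1/2$.**

### 3.2 Diffusion mediators

To avoid boundary conditions, identify the cube with the torus. Let $\mathscr D_s$ be the class of laws that satisfy S1 with $\beta=s/\bar d$ and for which, under each $G_b(\cdot\mid w)$,

$$dZ_t=\theta_t\,dt+\Sigma^{1/2}(t,Z_t)\,dB_t.$$

Here $B$ is a Brownian motion and $\theta$ is any progressively measurable process with $|\theta|\le M$. The matrix $\Sigma$ is $M$-Lipschitz in $z$, with eigenvalues in $[1/M,M]$. We also require each $Z_t$ to have a density with values in $[1/M,M]$. Both $\theta$ and $\Sigma$ are unknown and may depend on $(w,b)$. The mediator need not be Markov.

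**Lemma 1.** *Every law in $\mathscr D_s$ satisfies S2 and S3 with $\gamma=1/\bar d$, for a constant depending only on $M$ and $d$.*

*Proof.* See appendix A3. □

**Theorem 3.** *Let $s\ge0$, let $M$ be large enough, and let $\Psi$ be as in theorem 2. For either choice of $V_t$:*

*(i) The minimax risk over $\mathscr D_s$ is $O(n^{-1/2})$ if and only if $s\ge\bar d/2-2$.*

*(ii) If $s>\bar d/2-2$, the conclusion of theorem 2(i) holds on $\mathscr D_s$.*

*(iii) If $\bar d\le6$, or $s=0$, or $s>\bar d/2-4+4/\bar d$, the minimax risk has exact order*

$$n^{-1/2}+n^{-2(s+1)/(\bar d+2s)}.$$

*Proof.* For the upper bounds, apply lemma 1 and theorem 2 with $\gamma=\min(1/\bar d,1/3)$. Appendix A4 proves the lower bound of the displayed order for all $s$ and $\bar d$. □

For example, bounded measurable hazards suffice for efficient estimation with three mediators and time-homogeneous hazards, or with one mediator and time-dependent hazards.

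### 3.3 Estimator

Fix $a$, $a'$ and a stratum $w$. Put $I_1=I(W=w,A=a)$ and $I_2=I(W=w,A=a')$. Within the stratum, let $\alpha_1=\lambda_a$ and $\alpha_2=\lambda_{a'}+\kappa_{a'}$. Define

$$\Gamma_\ell(u)=I_\ell\int_0^{\tilde T}u(V_t)\,dt,\qquad N_1(u)=I_1\Delta\,u(V_{\tilde T}),\qquad N_2(u)=I_2(1-Y)u(V_{\tilde T}).$$

The means of $\Gamma_\ell$ and $N_\ell$ have densities $p_\ell$ and $\alpha_\ell p_\ell$. By S1 and S2, $1/C_0\le p_\ell\le C_0$, where $C_0=M^2e^{2M}$.

Set $\Lambda=\Gamma_2(\alpha_2-\alpha_1)$, $U=I_2Ye^\Lambda$ and $\chi_w=EU$. Since $E[U\mid W,A,Z]=I_2S_a(1)$,

$$\Psi_{a,a'}=\sum_w\chi_w/g_A(a'\mid w).\tag{2}$$

We estimate $\chi_w$ by linearizing $e^\Lambda$ and estimating the two resulting linear functionals of the hazards.

Choose an orthonormal basis $\{e\}$ of $\mathscr S_k$ whose elements are each supported in one cell. For a signed measure $L$, put $\Pi_kL=\sum_eL(e)e$, and define $\bar\Pi_kL$ similarly. The Gram operator $\Omega:u\mapsto\Pi_k(p_\ell u)$ on $\mathscr S_k$ is block diagonal, with entries $E\Gamma_\ell(ee')$. Every estimate of it is understood to have its eigenvalues truncated to $[1/C_0,C_0]$.

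We use resolutions $m\asymp n^{1/(1+2\beta)}$ and $k_0\le k_1\le k_2$. Here $k_0\asymp n$ and $k_1\asymp n^x$, with $1\le x<1/(1-2\gamma)$. Appendix A2 specifies $x$, $k_2$ and a fixed odd integer $R\ge3$.

**Implementation**

Split the sample into a fixed number of equal folds, discarding the bounded remainder. An overline denotes an average over a fold that has not been used before.

1. For $\ell=1,2$, estimate the Gram operator at resolution $m$ by $\check\Omega_\ell$, with entries $\overline{\Gamma_\ell}(ee')$. Put $\hat\alpha_\ell=\check\Omega_\ell^{-1}\Pi_m\overline{N_\ell}$. Let $\hat\Lambda$ be $\Gamma_2(\hat\alpha_2-\hat\alpha_1)$ truncated to $[-2M,2M]$, and let $\hat U=I_2Ye^{\hat\Lambda}$.

2. If $\beta+2\gamma\le1/2$, set $\hat q=0$ and $J=1$. Otherwise, enumerate a countable family of rectangles $(t,1]\times B$, with $t$ dyadic and $B\in\mathscr F_t$, that generates the predictable $\sigma$-field. Use the first $j_n$ of them. Let $j_n\to\infty$ so slowly that they generate at most $\log n$ atoms and their endpoints lie on a grid of $J\le\log n$ equal intervals. On an atom $c$, define
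$$\hat q=\frac{\sum_i\hat U_i\int_0^{\tilde T_i}1_c(t,W_i,Z_i)\,dt}{\sum_iI_{2,i}\int_0^{\tilde T_i}1_c(t,W_i,Z_i)\,dt},$$
where the sums run over one new fold and $0/0=0$.

3. Define the signed measures
$$L_1(u)=\hat U\,\Gamma_2(u),\qquad L_2(u)=I_2\int_0^{\tilde T}(\hat U-\hat q_t)u(V_t)\,dt.$$

4. Carry out this step for $\ell=1,2$; we suppress the index. Let $\hat p$ be $\bar\Pi_{k_0}\overline\Gamma$ truncated to $[1/C_0,C_0]$, and let $\hat l$ be $\bar\Pi_{k_0}\overline L$ truncated to $[-C_0,C_0]$. Let $\hat\Omega$ be the entrywise median of $R$ independent empirical Gram operators at resolution $k_1$. Put $\mathcal B_1=\hat p^{-1}\Pi_{k_2}$, and $\mathcal B_i=\hat\Omega^{-1}\Pi_{k_1}$ for $i\ge2$. Starting from $\hat r_0=\hat l/\hat p$, compute
$$\hat r_i=\hat r_{i-1}+\mathcal B_i\,\overline{(L-\hat r_{i-1}\Gamma)},\qquad i=1,\dots,R.$$

5. Put
$$\hat\chi_w=\overline{\hat U(1-\hat\Lambda)+I_2(1-Y)\hat q_{\tilde T}}+\overline{N_2}(\hat r_{2,R})-\overline{N_1}(\hat r_{1,R}).$$

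Average $\hat\chi_w$ over the cyclic rotations of the folds, and insert the result in (2). Estimate $g_A$ by sample proportions, truncated below at $1/(2M)$. Truncate the final estimate to $[0,1]$.

## 4. SUMMARY AND DISCUSSION

Theorem 1 extends the efficiency theory of survival mediation to general mediator processes. Theorems 2 and 3 locate the root-$n$ threshold when the hazards depend on the current state, and give an efficient estimator above it. The estimator does not estimate a drift, a volatility or a transition density.

Two questions remain open. On the line $\beta+2\gamma=1/2$ we obtain the root-$n$ rate, but do not settle efficiency. When $\beta>0$ and $\beta+4\gamma(1-\gamma)\le1/2$, we exclude the root-$n$ rate, but do not determine the exact rate.

The estimation results assume finitely many baseline strata, continuous observation of the mediator, and known class parameters. We have not treated time-varying confounders of the mediator and the outcome.

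## APPENDIX A1

**Proof of Theorem 1**

Let $\zeta$ be bounded and $\mathscr F_\tau$-measurable. A predictable version of $\zeta_t=E_b[\zeta\mid\mathscr F_t]$ is obtained by taking limits along dyadic times increasing strictly to $t$.

Given $(W,A=b,Z)$, an observed death or censoring at $t$ has an $\mathscr F_t$-measurable density with respect to $\nu$. The conditional probability of $Y=1$ is $\mathscr F_\tau$-measurable. Fubini's theorem therefore gives

$$E[\zeta\mid O]=\zeta_{\tilde T}\quad\text{on }\{A=b\}.\tag{3}$$

*Identification.* On predictable sets, each hazard is the density of the mean measure of observed events with respect to the corresponding mean at-risk measure. Both measures are determined by $P$. Hence $P$ determines $\lambda_a$ up to $\rho$-null sets, and determines $H_\tau$ on $\{A=a',Y=1\}$. It then determines

$$E_{a'}\zeta=E\left[\frac{I(A=a')Y\zeta}{g_A(a'\mid W)H_\tau}\right].$$

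For another hazard $\tilde\lambda_a$, Duhamel's equation reads

$$\tilde S_a(\tau)-S_a(\tau)=-\int S_a(t-)(\tilde\lambda_a-\lambda_a)(X_t)\tilde S_a(t,\tau]\,\nu(dt).\tag{4}$$

If the two hazards agree $\rho$-almost everywhere, the right side has $E_{a'}$-mean zero by P2. This proves identification. Condition P2 also gives $\eta\ll\rho$.

*Scores.* Pathwise differentiability is taken along the usual bounded fluctuations of the components, which are of two kinds.

The first kind multiplies $Q_W$, $g_A$ or $G_b$ by $1+\varepsilon\zeta$, where $\zeta$ is bounded and has conditional mean zero under that component. Its score is $E[\zeta\mid O]$, with $\zeta$ extended by zero outside arm $b$ in the case of $G_b$.

The second kind replaces a hazard $\lambda$ by $\lambda+\varepsilon u\lambda(1-\lambda\nu\{t\})$, with $u$ bounded. Its score is the integral of $u$ against the compensated counting process. For $\lambda_a$ this is $N(u)-\Gamma(u\lambda_a)$, with variance $\int u^2v\,d\rho$.

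Scores of the second kind have mean zero given $(W,A,Z)$, so they are orthogonal to scores of the first kind. Scores of different hazards are also orthogonal. At an atom of $\nu$, this holds because the censoring increment is centered conditionally on the death increment.

*The mediator term is a score.* Put

$$\xi_t=\phi_t/H_t-\phi_0-\int_{(0,t]}\phi_s\,d(1/H)_s,$$

which is bounded by P1. Then

$$\xi_\tau-\xi_t=\frac{\phi_\tau-\phi_t}{H_t}+\int_{(t,\tau]}(\phi_\tau-\phi_s)\,d(1/H)_s.$$

Since $d(1/H)$ has a predictable $\nu$-density, $E_{a'}[\xi_\tau\mid\mathscr F_t]=\xi_t$. Also $\xi_0=0$. By (3), $I(A=a')\xi_{\tilde T}/g_A(a'\mid W)$ is a score for $G_{a'}$. The term $\phi_0-\Psi_{a,a'}$ is a score for $Q_W$.

*Derivatives of the first kind.* Condition on $(W,A=a',Z)$. The mean of $\phi_{\tilde T}/H_{\tilde T}$ is $\phi_\tau-\int\phi_t\,dH_t/H_t$. The mean of $\int_{(0,\tilde T]}\phi\,d(1/H)$ is

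$$\int H_{t-}\phi_t\,d(1/H)_t=-\int\phi_t\,dH_t/H_t.$$

It follows that

$$E[D^*_{a,a'}\mid W,A,Z]=\frac{I(A=a')}{g_A(a'\mid W)}(\phi_\tau-\phi_0)+\phi_0-\Psi_{a,a'}.$$

The inner product of this expression with $\zeta$ is $E\phi_0\zeta$ for $Q_W$, zero for $g_A$, and $I(b=a')E_{a'}\phi_\tau\zeta$ for $G_b$. These are the derivatives of $\Psi_{a,a'}$.

*Derivatives of the second kind.* Only $\lambda_a$ affects the parameter. By (4), the derivative in direction $u$ is $-\int urv\,d\rho$.

If $\int r^2v\,d\rho<\infty$, then $\Gamma(r\lambda_a)-N(r)$ is an $L^2$ limit of scores and represents this derivative. By the orthogonality above, (1) is a gradient in the tangent space, so it is the EIF.

Conversely, differentiability implies $|\int urv\,d\rho|\le c(\int u^2v\,d\rho)^{1/2}$ for all bounded $u$. Taking $u=r\wedge j$ gives $\int(r\wedge j)^2v\,d\rho\le c^2$. Let $j\to\infty$. □

## APPENDIX A2

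This appendix proves theorem 2(i) and (ii) for every $\Psi_{a,a'}$. The results for the natural effects follow by subtraction.

**Consequences of path averaging**

Fix $w$ and define the seminorm

$$\|u\|_*^2=\max_b\sup_tE_b\Big[\Big(\int_0^tu(V_s)\,ds\Big)^2\,\Big|\,W=w\Big].$$

By S2, $\|u\|_*\lesssim\|u\|$.

Call a random measure $L$ *admissible* if $L(u)=I_\ell\int_0^{\tilde T}c_t(O)u(V_t)\,dt$, where $|c_t|\le e^{2M}$ and $c_t$ is constant in $t$ on each of $J$ equal intervals. Its mean has a density $l$ with $|l|\le C_0$. The measures $\Gamma_\ell$ are admissible with $J=1$. Given steps 1 and 2, $L_1$ and $L_2$ are admissible. Below, $(\alpha,p,N,\Gamma)$ refers to either value of $\ell$.

**Lemma 2.** *For admissible $L$,*

$$EL(u)^2\lesssim J^2\|u\|_*^2,\qquad\|l-\bar\Pi_kl\|\lesssim Jk^{-\gamma},\qquad E\|\Pi_k(uL)\|^2\lesssim J^2k^{1-2\gamma}\|u\|^2.\tag{5}$$

*Each entry of an empirical Gram operator at resolution $k$ has variance $\lesssim k^{1-2\gamma}/n$ before truncation. Finally,*

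$$\bar\Pi_k(pu)=0\quad\Longrightarrow\quad\|u\|_*\lesssim k^{-\gamma}\|u\|_\infty.\tag{6}$$

*Proof.* Put $F_t=\int_0^tu(V_s)\,ds$. Given $(W,A,Z)$, the law of $t\wedge\tilde T$ has an atom at $t$ and a density at most $2M$ on $(0,t)$. Thus $E[I_\ell F_{t\wedge\tilde T}^2]\le(1+2M)\|u\|_*^2$. Now $L(u)$ is a sum of $J$ increments of $F_{\cdot\wedge\tilde T}$ with bounded coefficients, which gives the first bound.

By S3, $|\langle l,u\rangle|\lesssim Jk^{-\gamma}\|u\|$ whenever $\bar\Pi_ku=0$. This gives the second bound.

Telescoping over resolutions $j$ and applying S3 gives

$$\|u\|_*\lesssim\sum_{j\le k}j^{-\gamma}\|\bar\Pi_ju\|+k^{-\gamma}\|u\|.\tag{7}$$

If $u$ is supported in one cell of resolution $k$, then $\|\bar\Pi_ju\|\le(j/k)^{1/2}\|u\|$. Resolutions grow geometrically and $\gamma<1/2$, so (7) yields $\|u\|_*\lesssim k^{-\gamma}\|u\|$ for such $u$. Apply this to the products $ue$ and $ee'$, using $\sum_ee^2\lesssim k$. This gives the third bound and the variance bound.

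Under the hypothesis of (6), $(\bar\Pi_kp)(\bar\Pi_ku)=\bar\Pi_k\{(\bar\Pi_kp-p)u\}$. Hence $\|\bar\Pi_ku\|\lesssim k^{-\gamma}\|u\|_\infty$. Apply S3 to $u-\bar\Pi_ku$ to finish. □

We use two further facts. First, eigenvalue truncation does not increase the Frobenius error of a Gram block, because it projects onto a convex set containing the true block.

Second, let $\alpha^{(k)}$ be the projection of $\alpha$ onto $\mathscr S_k$ in $L^2(p)$. This projection is uniformly bounded in supremum norm, since $p$ is bounded above and below and all norms on polynomials of fixed degree are equivalent. By S1 and (6),

$$\|\alpha-\alpha^{(k)}\|_\infty\lesssim k^{-\beta},\qquad\|\alpha-\alpha^{(k)}\|_*\lesssim k^{-\beta-\gamma}.\tag{8}$$

**The initial estimator**

**Lemma 3.** $E(\hat\Lambda-\Lambda)^2\lesssim n^{-2(\beta+\gamma)/(1+2\beta)}$, *where $\hat\Lambda$ and $\Lambda$ are evaluated at an independent observation.*

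*Proof.* Write

$$\hat\alpha-\alpha=y+(\check\Omega^{-1}\Omega-\mathrm{Id})\alpha^{(m)}+(\alpha^{(m)}-\alpha),\qquad y=\check\Omega^{-1}\Pi_m(\overline N-EN).$$

Since $EN(u)^2\lesssim\|u\|^2$, we have $E\langle y,u\rangle^2\lesssim\|u\|^2/n$. Hence $E\|\bar\Pi_jy\|^2\lesssim j/n$ and $E\|y\|^2\lesssim m/n$. By (7) and Minkowski's inequality, $E\|y\|_*^2\lesssim m^{1-2\gamma}/n$.

The second term has mean squared $L^2$ norm $\lesssim m^{1-2\gamma}/n$, by the variance bound in lemma 2 applied to each block. The third term is controlled by (8). Thus

$$E\|\hat\alpha-\alpha\|_*^2\lesssim m^{1-2\gamma}/n+m^{-2\beta-2\gamma}.$$

Insert the value of $m$ and apply (5) to $\Gamma_2$. Truncation only reduces the error. □

**Estimating a linear functional of a hazard**

Put

$$\delta_n=k_2^{-\beta-\gamma}+k_2^{1/2-\gamma}/n+k_1^{-\beta}n^{-2\gamma},\qquad\epsilon_n=(k_1^{1-2\gamma}/n)^{1/4}.$$

The sequence $\epsilon_n$ decreases polynomially. Choose $R$ so large that $k_1\epsilon_n^{R-1}\lesssim1/n$.

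Let $\mathscr E$ be the event that all the medians defining $\hat\Omega$ are within $\epsilon_n$ of their targets. By lemma 2 and Chebyshev's inequality, one empirical entry misses this tolerance with probability $O(\epsilon_n^2)$. A median therefore misses it with probability $O(\epsilon_n^R)$. There are $O(k_1)$ entries, so $P(\mathscr E^c)\lesssim1/n$.

**Lemma 4.** *Apply step 4 to a fixed admissible $L$, and put $r_L=l/p$. Then*

$$E\big[1_{\mathscr E}|\overline N(\hat r_R)-\langle l,\alpha\rangle|\big]\lesssim n^{-1/2}+J\delta_n.$$

*If $k_1=k_2$, the error $\overline N(\hat r_R)-\langle l,\alpha\rangle$ is the sum of a centered fold average of $N(r_L)$, a centered fold average of $L(\alpha)-\Gamma(\alpha r_L)$, and a remainder whose mean absolute value on $\mathscr E$ is*

$$\lesssim J\{\delta_n+n^{-1/2}(\epsilon_n+n^{-\gamma})\}.$$

*Proof.* The operators $\mathcal B_i$ are self-adjoint and uniformly bounded on $L^2$ and $L^\infty$. For $\mathcal B_1$, note that multiplication by $\hat p^{-1}$ commutes with $\Pi_{k_2}$.

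Let $\xi_i$ be the average in the $i$-th update minus its conditional mean, and put $y_i=l-p\hat r_i$. The update becomes

$$\hat r_i=\hat r_{i-1}+\mathcal B_iy_{i-1}+\mathcal B_i\xi_i.\tag{9}$$

*Size of the weights.* By (5),

$$E\|\hat p-p\|^2\lesssim n^{-2\gamma},\qquad E\|\hat r_0-r_L\|^2\lesssim J^2n^{-2\gamma}.\tag{10}$$

If the $i$-th update uses resolution $k$, then (5) and (9) give

$$E\|\hat r_i-r_L\|^2\lesssim E\|\hat r_{i-1}-r_L\|^2+\frac{k^{1-2\gamma}}n\big(J^2+E\|\hat r_{i-1}\|^2\big).$$

For $i=1$ the function $\hat r_0$ is bounded, and for $i>1$ we have $k_1^{1-2\gamma}/n\lesssim1$. Since $R$ is fixed and $k_2\gtrsim n$,

$$\max_iE\|\hat r_i-r_L\|^2\lesssim J^2k_2^{1-2\gamma}/n\le J^2n\delta_n^2.\tag{11}$$

*An exact expansion.* Define $u_R=\alpha$ and $u_{i-1}=u_i-\mathcal B_i(pu_i)$. These functions do not depend on the folds used in the updates. By (9),

$$\langle u_i,y_i\rangle=\langle u_{i-1},y_{i-1}\rangle-\xi_i(u_i-u_{i-1}).$$

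Summing over $i$ gives

$$\overline N(\hat r_R)-\langle l,\alpha\rangle=(\overline N-EN)(\hat r_R)+\sum_{i=1}^R\xi_i(u_i-u_{i-1})-\langle u_0,y_0\rangle.\tag{12}$$

Put $\alpha^\perp=\alpha-\alpha^{(k_1)}$. Since $\Pi_{k_1}(p\alpha^\perp)=0$,

$$u_i=\alpha^\perp+(\mathrm{Id}-\hat\Omega^{-1}\Omega)^{R-i}\alpha^{(k_1)},\qquad1\le i\le R.\tag{13}$$

On $\mathscr E$, the last term has supremum norm $O(\epsilon_n^{R-i})$. Thus $u_0,\dots,u_R$ are uniformly bounded, and $\|u_1\|_\infty\lesssim k_1^{-\beta}+1/n$.

*Bias.* Because $u_1-\alpha\in\mathscr S_{k_2}$,

$$\langle u_0,y_0\rangle=\langle\alpha-\Pi_{k_2}\alpha,\;y_0-\Pi_{k_2}y_0\rangle+\langle u_1,\;(1-p/\hat p)\Pi_{k_2}y_0\rangle.$$

The function $\hat r_0$ is bounded and constant on the cells of resolution $k_2$. Hence (5) gives $\|y_0-\Pi_{k_2}y_0\|\lesssim Jk_2^{-\gamma}$, and the first term is $O(Jk_2^{-\beta-\gamma})$. By (10) and the Cauchy–Schwarz inequality, the second has mean absolute value $\lesssim J(k_1^{-\beta}+1/n)n^{-2\gamma}$ on $\mathscr E$. Both bounds are $\lesssim J\delta_n$.

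*Stochastic terms.* In the centered averages of (12), replace every $\hat r_i$ by $r_L$. Conditioning on the earlier folds and using (11) shows that this costs $O(J\delta_n)$ in mean absolute value on $\mathscr E$. What remains is a fixed number of centered averages of bounded variables. This proves the first assertion.

Suppose now that $k_1=k_2$. Then $\mathcal B_1(p\alpha^\perp)=0$ as well. By (13), on $\mathscr E$ and in supremum norm,

$$u_i-u_{i-1}=O(\epsilon_n)\quad(i<R),\qquad u_R-u_{R-1}=\alpha-\alpha^\perp+O(\epsilon_n).$$

The $O(\epsilon_n)$ terms contribute $O(\epsilon_nn^{-1/2})$. It remains to bound the standard deviation of $L(\alpha^\perp)-\Gamma(r_L\alpha^\perp)$.

Put $r'=\bar\Pi_{k_1}l/\bar\Pi_{k_1}p$. Both $\alpha^\perp$ and $r'\alpha^\perp$ satisfy the hypothesis of (6), and $\|r_L-r'\|\lesssim Jk_1^{-\gamma}$. By (5), the standard deviation is $\lesssim Jk_1^{-\gamma}\lesssim Jn^{-\gamma}$. □

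**Proof of Theorem 2(i) and (ii)**

For a bounded predictable process $q$, put

$$\mathcal A(q)=I_2\Big\{(1-Y)q_{\tilde T}-\int_0^{\tilde T}q_t\alpha_2(V_t)\,dt\Big\}.$$

This is a martingale integral, so it has mean zero. Taylor's formula gives

$$\hat U(1-\hat\Lambda)+I_2(1-Y)\hat q_{\tilde T}+L_2(\alpha_2)-L_1(\alpha_1)=U+\mathcal A(\hat q)+O\{(\hat\Lambda-\Lambda)^2\}.\tag{14}$$

Condition on steps 1 and 2, apply lemma 4 for $\ell=1,2$, and use lemma 3. The sample proportions in (2) have risk $O(n^{-1/2})$. Because of the final truncation, the events $\mathscr E^c$ contribute $O(1/n)$. Therefore

$$\sup_PE|\hat\Psi_{a,a'}-\Psi_{a,a'}|\lesssim\varrho_n+J\delta_n.\tag{15}$$

*On or below the threshold.* Suppose $\beta+2\gamma\le1/2$, so that $J=1$. Take $k_2\asymp n^{2/(1+2\beta)}$. This is compatible with $k_2\ge k_1$, because $2/(1+2\beta)\ge1/(1-2\gamma)$. The first two terms of $\delta_n$ are $O(\varrho_n)$, and so is the third if $\beta=0$. If $\beta>0$, use the identity

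$$\frac\beta{1-2\gamma}+2\gamma-\frac{2(\beta+\gamma)}{1+2\beta}=\frac{2\beta\{\beta+4\gamma(1-\gamma)-1/2\}}{(1-2\gamma)(1+2\beta)}.$$

Under the hypothesis of (ii) the right side is positive. The third term is then $O(\varrho_n)$ for $x$ close enough to $1/(1-2\gamma)$.

*Above the threshold.* Suppose $\beta+2\gamma>1/2$. Take $k_1=k_2$ and

$$\max\{1,\,1/(2\beta+2\gamma)\}<x<1/(1-2\gamma).$$

Then $\delta_n$ and the bound in lemma 3 are $O(n^{-1/2-c})$ for some $c>0$. Since $J\le\log n$, (15) gives the risk bound in (i) and completes (ii). The remainders in lemma 4 are $o_P(n^{-1/2})$.

*Consistency of the augmentation.* Fix $P$, still above the threshold. Define $\pi(c)=E[I_2\int_0^{\tilde T}1_c\,dt]$ on predictable sets, and put $q^*=\phi/H$. By the definition of $\phi$,

$$E\Big[U\int_0^{\tilde T}1_c\,dt\Big]=\int_cq^*\,d\pi.\tag{16}$$

Let $q_n$ average $q^*$ under $\pi$ over the atoms of step 2. By martingale convergence, $q_n\to q^*$ in $L^2(\pi)$.

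On an atom $c$, the quantity $\pi(c)|\hat q-q_n|$ is at most the error of the averaged numerator plus $e^{2M}$ times the error of the averaged denominator. By lemma 3, these errors decrease polynomially in mean. There are at most $\log n$ atoms and $\hat q$ is bounded. Hence $\hat q\to q^*$ in $L^2(\pi)$, in probability.

*The influence function.* By (16), $\sup_{\|u\|_\infty\le1}|EL_2(u)|\to0$ in probability, where the expectation is conditional on steps 1 and 2. Likewise $EL_1(u)$ converges, uniformly over such $u$, to

$$E[U\Gamma_2(u)]=g_A(a'\mid w)\,\eta(1_{\{w\}}u).$$

The mean densities are bounded. Therefore $r_{L_2}\to0$ and $r_{L_1}\to r_w:=g_A(a'\mid w)r(w,\cdot)$ in $L^2$, in probability.

Consequently, every function averaged in the expansion of lemma 4, and the function in the first average of step 5, converges in $L^2(P)$ to a fixed limit. Each is averaged over a fold independent of its construction. By Chebyshev's inequality, replacing it by its limit changes the centered average by $o_P(n^{-1/2})$. Rotation turns fold averages into full-sample averages. By (14), the averaged $\hat\chi_w$ is asymptotically linear with influence function

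$$U+\mathcal A(q^*)-\chi_w+\Gamma_1(\alpha_1r_w)-N_1(r_w).$$

Since $U=I_2Y\phi_1/H_1$ and $d(1/H)_t=\alpha_2(V_t)\,dt/H_t$,

$$U+\mathcal A(q^*)=I_2\Big\{\phi_{\tilde T}/H_{\tilde T}-\int_0^{\tilde T}\phi\,d(1/H)\Big\}.$$

Now apply the delta method to (2). Estimating $g_A$ adds the term $\phi_0\{1-I(A=a')/g_A(a'\mid W)\}$, and the total is (1).

The final truncation is asymptotically inactive if $0<\Psi_{a,a'}<1$. The only other possibility is $\Psi_{a,a'}=1$. In that case (1) vanishes and truncation reduces the error. □

## APPENDIX A3

**Proof of Lemma 1**

Condition S2 follows from the bounds on the densities of $Z_t$. To prove S3, let $\bar\Pi_ku=0$, with $k=h^{-\bar d}$. Let $y$ be the weak solution on the torus of

$$\partial_ty+\tfrac12\operatorname{div}(\Sigma\nabla y)=u,\qquad y(1,\cdot)=0.$$

Since $\Sigma$ is Lipschitz in $z$, the energy inequality for spatial difference quotients gives $\nabla^2y\in L^2$. The equation then gives $\partial_ty\in L^2$. We claim that

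$$\sup_t\|y(t,\cdot)\|+\|\nabla y\|_{L^2(dt\,dz)}\lesssim h\|u\|.\tag{17}$$

For each spatial cube $Q$ of side $h$, let $u_Q(t)$ be the average of $u(t,\cdot)$ over $Q$, and put $F_Q(t)=\int_0^tu_Q$. This function vanishes at multiples of $h^2$, and vanishes identically in the time-homogeneous case. For $t$ in a grid interval $I$ of length $h^2$, we have $F_Q(t)^2\le h^2\int_Iu_Q^2$.

Let $b_Q$ be a rescaled smooth bump, supported in $Q$ and with average one over $Q$. Then $F=\sum_QF_Qb_Q$ satisfies

$$\sup_t\|F(t,\cdot)\|+\|\nabla F\|_{L^2(dt\,dz)}\lesssim h\|u\|.$$

The function $u'=u-\partial_tF$ has norm $\lesssim\|u\|$, and has mean zero on each $Q$ for almost every $t$. Poincaré's inequality on the cubes gives $|\int u'\varphi\,dz|\lesssim h\|u'(t,\cdot)\|\,\|\nabla\varphi\|$ for $\varphi\in H^1$.

The difference $y-F$ vanishes at $t=1$ and solves the same equation with right side $u'-\frac12\operatorname{div}(\Sigma\nabla F)$. Multiplying by $y-F$ and integrating gives

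$$\|(y-F)(t,\cdot)\|^2+\int_t^1\|\nabla(y-F)\|^2\lesssim h\|u\|\Big(\int_t^1\|\nabla(y-F)\|^2\Big)^{1/2}.$$

This proves (17).

Itô's formula now gives

$$\int_0^tu(V_s)\,ds=y(t,Z_t)-y(0,Z_0)-\int_0^t\nabla y\cdot\Sigma^{1/2}dB_s-\int_0^t\nabla y\cdot(\theta_s-\tfrac12\operatorname{div}\Sigma)\,ds.$$

The formula extends from smooth functions to $y$ by approximation in the parabolic Sobolev norm, because the densities of $Z_t$ are bounded. By the same density bound and (17), every term on the right has second moment $\lesssim h^2\|u\|^2=k^{-2/\bar d}\|u\|^2$. □

## APPENDIX A4

This appendix proves the lower bounds in theorems 2 and 3. Write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Lemma 5.** *Let $P_\sigma$ and $P'_\sigma$, $\sigma\in\{-1,1\}^k$, be two families of laws. Suppose each has positive densities that are products of $k$ factors, the $j$-th depending on $\sigma$ only through $\sigma_j$. Suppose that changing one sign gives divergence at most $\iota$ in the first family and at most $\iota'$ in the second. Let $\bar P,\bar P'$ be their uniform mixtures, and put $\mathbb Q_\pm=2^{-k}\sum_\sigma P_\sigma\otimes P'_{\pm\sigma}$. Then*

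$$\mathrm{KL}(\mathbb Q_\pm,\bar P\otimes\bar P')\le k\iota\iota'.$$

*Proof.* Let $p_+,p_-$ be two densities of the first family that differ only in having $\sigma_j=1$ or $\sigma_j=-1$. By the product form, $c_j=(p_+-p_-)/(p_++p_-)$ does not depend on the other signs, and $dP_\sigma/d\bar P=\prod_j(1+\sigma_jc_j)$. Since $\int c_j(p_++p_-)=0$,

$$|P_\sigma c_j|=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\iota.$$

Define $c'_j$ in the same way. The density of $\mathbb Q_\pm$ with respect to $\bar P\otimes\bar P'$ is $\prod_j(1\pm c_jc_j')$. Use $\log(1+z)\le z$ and the independence of the two samples given $\sigma$. □

**Construction of the hazards**

Let $W$ be uniform and independent of everything else. Let $A$ be a fair coin, and set $\kappa_0=\kappa_1=\lambda_0=0$.

Choose a smooth function $y$, compactly supported inside the unit cell, such that $f=(\partial_t+\frac12\sum_i\partial_{z_i}^2)y$ has nonzero average on some cell of the next resolution. In the time-homogeneous case, $y$ does not depend on $t$. Note that $\int f=0$.

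At resolution $k=h^{-\bar d}$, let $f_j$ be the copy of $f$ rescaled to cell $j$, and let $y_j$ be $h^2$ times the rescaled copy of $y$. Put $f_\sigma=\sum_j\sigma_jf_j$ and $y_\sigma=\sum_j\sigma_jy_j$. For a small fixed $\varepsilon>0$, set

$$\lambda_1=1+\varepsilon k^{-\beta}f_\sigma.$$

This hazard satisfies S1. At resolutions $j\le k$, approximate it by one. At resolutions $j>k$, Taylor's theorem gives error $\lesssim\varepsilon k^{-\beta}(k/j)^{(\lfloor\beta\bar d\rfloor+1)/\bar d}\le\varepsilon j^{-\beta}$.

Write $F=\int_0^1f_\sigma(V_t)\,dt$. For each of the two classes we construct mediator laws $G^0$ and $G^{\sigma'}$ in that class with the following properties, for large $k$.

**L1.** The laws $G^{\sigma'}$ have the product form of lemma 5, and changing one sign gives divergence $\lesssim1/k$.

**L2.** Under $G^{\pm\sigma}$, we have $\pm EF\gtrsim k^{-\gamma}$ and $EF^2\lesssim k^{-2\gamma}$. Under $G^0$, both $|EF|$ and $EF^2$ are $\lesssim k^{-2\gamma}$.

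**Mediator laws for $\mathscr M_{\beta,\gamma}$**

The Hilbert curve is a continuous measure-preserving map from $[0,1]$ onto $[0,1]^d$. At every resolution $j$, it maps the $j$ consecutive intervals of length $1/j$ onto the $j$ closed cells (see He and Owen (2016)).

Put $k'=2^dk$, and divide time into $K=\lceil k^{2\gamma}\rceil$ equal periods. In each period, independently select a cell of resolution $k'$ according to the density $1+\varepsilon k^{-\gamma}\bar\Pi_{k'}f_{\sigma'}$. Let $Z$ traverse that cell along a rescaled Hilbert curve. This defines $G^{\sigma'}$, and uniform selection defines $G^0$.

Condition S2 is immediate. For S3, let $\bar\Pi_ju=0$.

- If $j\le k$, the integrals of $u$ over the periods are independent. Each complete period has mean $O(k^{-\gamma}\|u\|/K)$. Each complete or incomplete period has second moment $O(\|u\|^2/K^2)$. The total second moment is thus $\lesssim k^{-2\gamma}\|u\|^2\le j^{-2\gamma}\|u\|^2$.
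- If $j\ge k'$, only the last, incompletely traversed cell of resolution $j$ contributes. It occupies time at most $k'/(jK)$. By the Cauchy–Schwarz inequality, the second moment is $\lesssim(k'/j)K^{-2}\|u\|^2\lesssim j^{-2\gamma}\|u\|^2$.

The likelihood factor of each period involves only one sign. Changing one sign gives divergence $\lesssim Kk^{-2\gamma}/k\lesssim1/k$, which proves L1.

Under $G^{\pm\sigma}$, $F$ is an average of $K$ independent bounded variables with mean $\pm\varepsilon k^{-\gamma}\|\bar\Pi_{k'}f_\sigma\|^2$. This norm is a positive constant. Under $G^0$ the mean is zero. This proves L2.

**Mediator laws for $\mathscr D_s$**

Here $\gamma=1/\bar d$, so that $k^{-\gamma}=h$. Let $G^0$ be Brownian motion with a uniform starting point. Obtain $G^{\sigma'}$ by adding the drift $\theta=-\varepsilon h^{-1}\nabla y_{\sigma'}$, which is $O(\varepsilon)$.

With $\mathcal P_t$ the heat semigroup, the density $\pi_t$ of $Z_t$ satisfies

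$$\pi_t=1-\int_0^t\operatorname{div}\mathcal P_{t-t'}(\theta\pi_{t'})\,dt'.$$

The operator $\operatorname{div}\mathcal P_t$ has norm $O(t^{-1/2})$ on bounded vector fields, and $\pi$ is bounded because the drift is smooth. Hence $\sup|\pi-1|\lesssim\varepsilon\sup\pi$. For small $\varepsilon$ this gives $1/2\le\pi\le2$, so the laws belong to the class.

The functions $y_j$ have disjoint supports, so Girsanov's formula has the product form. Changing one sign gives divergence bounded by a constant times the expected time in that cell. This proves L1.

Under $G^{\pm\sigma}$, Itô's formula gives

$$F=O(h^2)-\int_0^1\nabla y_\sigma\cdot dB_t\pm\varepsilon h^{-1}\int_0^1|\nabla y_\sigma|^2\,dt.$$

The last term is absent under $G^0$. We have $|\nabla y_\sigma|\lesssim h$, and $E\int|\nabla y_\sigma|^2\,dt\asymp h^2$ by the density bounds. This proves L2.

**Completion of the proof**

Set $G_1=G^0$ and $G_0=G^{\pm\sigma}$. The variable $F$ is uniformly bounded, so L2 gives

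$$\Psi_{1,0}=e^{-1}E\exp(-\varepsilon k^{-\beta}F)=e^{-1}(1-\varepsilon k^{-\beta}EF)+O(k^{-2\beta-2\gamma}).$$

Moreover, $\Psi_{0,0}=1$ and $\Psi_{1,1}=e^{-1}+O(k^{-\beta-2\gamma})$. For each of the three parameters, the values under the two choices of sign therefore lie in intervals separated by $\gtrsim k^{-\beta-\gamma}$, uniformly in $\sigma$.

Condition on the baseline data, whose law is fixed. Apply lemma 5 to the two treatment arms, with $\iota\lesssim nk^{-1-2\beta}$ and $\iota'\lesssim n/k$. This gives

$$\mathrm{KL}(\mathbb Q_\pm,\bar P\otimes\bar P')\lesssim n^2k^{-1-2\beta}.$$

Choose $k\asymp n^{2/(1+2\beta)}$ with a constant so large that both divergences are at most $1/8$. By Pinsker's inequality, $\mathbb Q_+$ and $\mathbb Q_-$ are within total variation distance $1/2$. Every test between them then has an error probability of at least $1/4$. Hence the minimax risk is $\gtrsim k^{-\beta-\gamma}\asymp n^{-2(\beta+\gamma)/(1+2\beta)}$.

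For the term $n^{-1/2}$, fix a large $k$ and one $\sigma$, and multiply the perturbation of $G_0$ by $\vartheta\in[0,1]$. Each of the three parameters changes by a nonzero constant between $\vartheta=0$ and $\vartheta=1$. On a grid of spacing about $cn^{-1/2}$, some two neighbors therefore have parameter values that differ by $\gtrsim cn^{-1/2}$. Their $n$-sample divergence is $O(c^2)$. For small fixed $c$, the same testing argument gives risk $\gtrsim n^{-1/2}$. □
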